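# Constrained Reinforcement Learning for All Budgets at Once

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lagrangian methods for constrained Markov decision processes solve one unconstrained problem for each value of the dual variable. We show that, for a finite discounted model with a simulator, these problems can share almost all of their work. With one budget constraint, we compute $\epsilon$-optimal values and policies for all normalized multipliers and all initial states in time $\tilde O(SA(1-\gamma)^{-3}\epsilon^{-2})$, for every $\epsilon\le1$. Up to logarithms, this is the minimax cost of a single unconstrained problem. For a fixed number $m$ of constraints, a fixed discount factor and any $\alpha>0$, we obtain time $\tilde O(SA(\epsilon^{-2}+\epsilon^{-m/2-\alpha}))$. It follows that, on large state spaces, the optimal exponent of $1/\epsilon$ for listing the reward–cost frontier of every state is $\max\{2,m/2\}$. For any feasible budget and initial distribution, a second stage then mixes at most $m+1$ of the deterministic policies into a near-optimal, near-feasible policy, at a cost independent of the number of states.

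**Keywords:** constrained reinforcement learning, Pareto frontier, multilevel Monte Carlo, policy splitting

## 1. Introduction

An advertiser who uses Reinforcement Learning (RL) to plan a campaign rarely faces a single budget. Budgets are negotiated, divided among customer segments and revised, and each decision requires knowing what other budgets would earn (Boutilier and Lu (2016)). The Constrained Markov Decision Process (CMDP) describes one such scenario. In this paper, we ask how much more computation is needed to solve all of them.

The question arises from the policy splitting method of Chen et al. (2020). Their first stage runs Q-learning at every point of a grid of multipliers, and their second stage mixes two of the resulting deterministic policies to meet the budget. The Q-learning runs depend neither on the budget nor, in the limit, on the initial distribution, so they implicitly prepare for every scenario. The method relies on the dual variable having low dimension. However, its work is proportional to the size of the grid, and its guarantee is asymptotic.

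Several lines of work address related tasks. Let $S$ and $A$ be the numbers of states and actions, $H=1/(1-\gamma)$ the effective horizon, and $m$ the number of constraints. One unconstrained problem can be solved from a simulator in time $\tilde O(SAH^3/\epsilon^2)$, which is optimal (Azar et al. (2013); Sidford et al. (2018); Jin et al. (2024)). For one given budget, Vaswani et al. (2022) determine the sample complexity, and Liu et al. (2025) give a reduction to unconstrained solvers. For all trade-offs together, there are value iterations on convex hulls (Barrett and Narayanan (2008)), polynomial-time frontier approximations (Etessami et al. (2008)), and Q-functions indexed by the budget or the multiplier (Carrara et al. (2019); Killian et al. (2021)). It is also known that one *data set* can serve all trade-offs (Zhou et al. (2020); Miryoosefi and Jin (2022)). Sharing data does not by itself share *computation*. Among running times linear in $S$, the best we know come from calling an optimal solver repeatedly. This takes about $(H/\epsilon)^{m/2}$ calls for the frontier of one state, and $(H/\epsilon)^m$ calls for a grid serving all states.

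We remove this multiplication of costs. For one constraint, Theorem 1 solves the entire grid in the minimax time of one problem, including the dependence on $H$. For fixed $m$, Theorem 2 replaces the product of the statistical cost $\epsilon^{-2}$ and the geometric cost $\epsilon^{-m/2}$ by essentially their sum, at the price of higher powers of $H$. Theorem 4 shows that the resulting exponent is optimal for listing frontiers explicitly when $S$ is large.

| Number of constraints | 1 | 2 | 3 | 4 | $m\ge5$ |
|---|---|---|---|---|---|
| Repeated solves, one initial state | 2.5 | 3 | 3.5 | 4 | $2+m/2$ |
| Repeated solves, all initial states | 3 | 4 | 5 | 6 | $2+m$ |
| This paper, all initial states | 2 | 2 | 2 | $2+\alpha$ | $m/2+\alpha$ |
| Lower bound for explicit frontiers | 2 | 2 | 2 | 2 | $m/2$ |

Table 1: The exponent $\kappa$ in the running time $S\epsilon^{-\kappa}$, up to logarithms, for fixed $A$, $\gamma$ and $m$. Here $\alpha>0$ is arbitrary.

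Our starting point is multilevel Monte Carlo for integrals that depend on a parameter (Heinrich (2001)). That method attains the exponent $\max\{2,m/2\}$ for integrands with two derivatives in the parameter. Lagrangian values have kinks wherever the optimal policy splits, and the kinks differ from state to state. Our main technical result shows that convexity can replace the two derivatives. It combines Macbeath regions, as used in polytope approximation (Arya et al. (2017)), with sensitivity sampling (Langberg and Schulman (2010)).

Section 2 fixes the model. Section 3 treats one constraint, and Section 4 treats any fixed number. Section 5 recovers constrained policies and explicit frontiers, and Section 6 gives the lower bounds.

## 2. Problem Setting

Consider a finite CMDP with transition probabilities $p(s,a,s')$, discount factor $\gamma\in(0,1)$, reward $r(s,a)\in[0,1]$ and costs $c_1(s,a),\dots,c_m(s,a)\in[0,1]$. Let $\mathcal R(\pi,\rho)$ and $\mathcal C_j(\pi,\rho)$ be the expected discounted totals under policy $\pi$ and initial distribution $\rho$. For a budget $B\in[0,H]^m$, the problem is

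$$\mathrm{OPT}(\rho,B)=\max_\pi\ \mathcal R(\pi,\rho)\quad\text{s.t.}\quad \mathcal C_j(\pi,\rho)\le B_j,\quad 1\le j\le m.\tag{1}$$

Write $g=(r,-c_1,\dots,-c_m)$ and $z^\pi(\rho)=(\mathcal R,-\mathcal C_1,\dots,-\mathcal C_m)$. For $w\in\mathbb R^{m+1}$, let

$$V_w(s)=\max_\pi\ \langle w,z^\pi(s)\rangle .$$

This is the optimal value for the scalar reward $\langle w,g\rangle$. One deterministic stationary policy attains it at all states. Let $Q_w$ be the corresponding action-value function, and let $W$ be the probability simplex in $\mathbb R^{m+1}$. A multiplier $\lambda\ge0$ corresponds to $w=(1,\lambda)/(1+\|\lambda\|_1)\in W$.

An **$\epsilon$-atlas** is a data structure that specifies, for every $w\in W$, a vector $\hat V_w$ and a deterministic stationary policy $\pi_w$ such that

$$|\hat V_w(s)-V_w(s)|\le\epsilon,\qquad \langle w,z^{\pi_w}(s)\rangle\ge V_w(s)-\epsilon\qquad\forall s.\tag{2}$$

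Given $(s,w)$, it must return $\hat V_w(s)$ in time $O(\log(2H/\epsilon))$ and $\pi_w(s)$ in time $O(A\log(2H/\epsilon))$, without sampling.

The transitions are unknown, and a simulator draws $s'\sim p(s,a,\cdot)$ for any chosen pair. Simulator calls, random draws and real arithmetic take unit time. We take $r$ and $c_j$ as known. If they are observed only through samples in $[0,1]$, estimating them within $O(\epsilon/H)$ takes time $\tilde O(SAH^2/\epsilon^2)$, which does not affect our bounds for building an atlas.

Throughout, $\epsilon\in(0,1]$ and $\delta$ is a failure probability. The notation $\tilde O$ hides powers of logarithms of the parameters. Its constants and powers may depend on $m$ and $\alpha$. We write $(Pv)(s,a)=\sum_{s'}p(s,a,s')v(s')$, and $P_\pi$ for the transition matrix of $\pi$.

## 3. Lagrangian with Reduced Variance

Let $m=1$. Identify $w=(1-x,x)$ with $x\in[0,1]$, and put $g_x=(1-x)r-xc_1$. Then $|g_x-g_{x'}|\le2|x-x'|$, so all values are $2H$-Lipschitz in $x$.

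The expensive part of solving an MDP is estimating $Pv$ accurately. We do this at one multiplier and estimate only differences elsewhere. To keep the optimal power of $H$, we extend the total variance bound of Azar et al. (2013) to differences of optimal values. Let $\sigma_\pi(U)(s)$ be the standard deviation of $U(s')$ under $s'\sim p(s,\pi(s),\cdot)$.

**Lemma 1** *Let $\pi$ be a deterministic policy optimal for $g_x$ at all states, and let $N=(I-\gamma P_\pi)^{-1}$. If $U=V_x-V_{x'}$ with $|x-x'|\le h$, or if $U=V_x$ and $h=1$, then entrywise*

$$\gamma N\sigma_\pi(U)\le5H^{3/2}h .$$

**Proof** In both cases $|U|\le2Hh$. Put $b=U-\gamma P_\pi U$. In the first case, the Bellman inequality for $V_{x'}$ gives $b(s)\le(g_x-g_{x'})(s,\pi(s))\le2h$. In the second case $b\le1\le2h$. Hence $|b|\le4h-b$, and $N|b|\le4Hh-U\le6Hh$. Moreover,

$$\gamma^2\sigma_\pi(U)^2=\gamma^2P_\pi U^2-(U-b)^2\le-(I-\gamma P_\pi)U^2+2|U||b| .$$

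Applying the nonnegative matrix $N$ gives $\gamma^2N\sigma_\pi(U)^2\le24H^2h^2$. The rows of $N$ sum to $H$, so the claim follows from Cauchy–Schwarz. ■

Let $L=\lceil\log_2(8H/\epsilon)\rceil$, and use the grid $\{k2^{-L}:0\le k<2^L\}$. The *level* of a grid point $x$ is the least $j\ge0$ such that $2^jx$ is an integer. If $j\ge1$, its *parent* is $x^-=x-2^{-j}$. The root is $0$, and quantities indexed by $0^-$ are zero. The ancestors of $x$, including $x$ itself, have distinct levels. An ancestor of level $j$ is within $2^{-j}$ of $x$.

We use the empirical Bernstein inequality (Maurer and Pontil (2009)) in the following form. From the sample mean and variance of $n\ge2$ independent copies of $X$, where $|X|\le b$, one can compute a number $\ell$ such that

$$0\le\mathbb EX-\ell\le C\Big(\sqrt{\mathrm{Var}(X)\,\iota/n}+b\iota/n\Big)\tag{3}$$

with probability at least $1-e^{-\iota}$. Here $\iota\ge1$ and $C$ is absolute. For large absolute constants $C_0,C_1$, set

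$$\iota=C_0\ln\frac{2SAH}{\epsilon\delta},\qquad n_j(u)=\Big\lceil C_1\iota(L+1)^2\Big(\frac{H^34^{-j}}{u^2}+H^2\Big)\Big\rceil,\qquad n'=\lceil C_1\iota H\rceil .$$

The local step of Algorithm 1 is the truncated value iteration of Jin et al. (2024), which builds on Sidford et al. (2018). The shared step is what couples the multipliers. All samples are fresh.

---

**Algorithm 1** Multilevel Value Iteration on the Dual Grid

**Initialize:** $u=2H$, and $v_x\equiv-H$ with an arbitrary $\pi_x$ at each grid point.

**While** $u>\epsilon/2$:

1. *Shared step.* Process the grid points $x$ in order of level $j$. Put $D_x=v_x-v_{x^-}$. For each $(s,a)$, compute from $n_j(u)$ samples a lower bound $\ell_x(s,a)$ on $(PD_x)(s,a)$ as in (3). Set $y_x=y_{x^-}+\ell_x$.
2. *Local step.* For each $x$, start from $v^0=v_x$ and $y^0=y_x$. For $t=0,\dots,T-1$, where $T=\lceil2H\rceil$:
   - Set $Q^t=g_x+\gamma\,(y^t-u/(16H))$.
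   - Set $v^{t+1}(s)=\max\{v^t(s),\ \min\{\max_aQ^t(s,a),\ v^t(s)+u/H,\ v^0(s)+u\}\}$.
   - Wherever $v^{t+1}(s)>v^t(s)$, let $\pi_x(s)$ maximize $Q^t(s,\cdot)$.
   - Obtain $y^{t+1}(s,a)$ by adding to $y^t(s,a)$ the average of $v^{t+1}-v^t$ over $n'$ samples from $p(s,a,\cdot)$.

   Then set $v_x=v^T$.
3. Set $u\leftarrow u/2$.

**Output:** the pairs $(v_x,\pi_x)$. A query is answered at the nearest grid point.

---

**Theorem 1** *Let $m=1$. With probability at least $1-\delta$, Algorithm 1 returns an $\epsilon$-atlas. It takes time $\tilde O(SAH^3/\epsilon^2)$ and can be run with $\tilde O(SA)$ words of memory apart from its output.*

**Proof** We show that, at the start of every round and at termination, each grid point satisfies

$$v_x(s)\le(g_x+\gamma Pv_x)(s,\pi_x(s))\quad\forall s,\qquad v_x\ge V_x-u.\tag{4}$$

The first inequality implies that $v_x$ is at most the value of $\pi_x$, and hence at most $V_x$. Both inequalities hold initially. Assume them at the start of a round, fix $x$, and take $\pi$ and $N$ as in Lemma 1.

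Suppose all the bounds (3) hold in the shared step. The vector $\xi=Pv_x-y_x$ is the sum of $PD_z-\ell_z$ over the ancestors $z$ of $x$, so $\xi\ge0$. An ancestor of level $j$ has $|D_z|\le2H2^{-j}+u$, and

$$\sigma_\pi(D_z)\le\sigma_\pi(V_x-V_z)+\sigma_\pi(V_x-V_{z^-})+u .$$

Lemma 1 gives $\gamma N\sigma_\pi(D_z)\le15H^{3/2}2^{-j}+Hu$. Write $\xi_\pi(s)=\xi(s,\pi(s))$. For $C_1$ large enough,

$$\gamma N\xi_\pi\le C'\sum_{j=0}^L\Big[(H^{3/2}2^{-j}+Hu)\sqrt{\frac{\iota}{n_j(u)}}+(H^22^{-j}+Hu)\frac{\iota}{n_j(u)}\Big]\le\frac u8.\tag{5}$$

For the second term we used $H^34^{-j}/u^2+H^2\ge H^22^{-j}/u$.

In the local step, each coordinate of $y^t-y^0-P(v^t-v^0)$ is a martingale. Its increments, one per sample, are at most $u/(Hn')$ in absolute value. Since $0\le v^{t+1}-v^t\le u/H$ and $v^t\le v^0+u$, its predictable variation is at most

$$\frac1{n'}\sum_t\frac uH\,P(v^{t+1}-v^t)\le\frac{u^2}{Hn'} .$$

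By Freedman's inequality, it stays within $u/(16H)$ of zero with probability at least $1-e^{-\iota}$. On these events,

$$g_x+\gamma Pv^t-\gamma\xi-\frac u{8H}\ \le\ Q^t\ \le\ g_x+\gamma Pv^t.\tag{6}$$

The upper bound in (6), together with $v^{t+1}\ge v^t$, preserves the first inequality of (4). The lower bound shows that $e^t=V_x-v^t$ satisfies

$$e^{t+1}\le\max\Big\{\gamma P_\pi e^t+\gamma\xi_\pi+\frac u{8H},\ \ e^t-\frac uH,\ \ 0\Big\}.$$

Let $\bar e=N(\gamma\xi_\pi+u/(8H))$. By (5), $0\le\bar e\le u/4$. Since $\gamma^t-1/H\le\gamma^{t+1}$, induction gives $e^t\le\bar e+\gamma^tu$. Thus $e^T\le u/2$, which proves (4) for the next round.

A union bound covers all the events used. At termination $u\le\epsilon/2$, and rounding a query to the grid loses at most $4H2^{-L}\le\epsilon/2$. This proves (2).

There are at most $2^j$ points of level $j$. Each of the $O(L)$ rounds therefore takes time

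$$O\Big(SA\Big[\sum_{j=0}^L2^jn_j(u)+2^LTn'\Big]\Big)=\tilde O\Big(SA\Big[\frac{H^3}{u^2}+\frac{H^3}\epsilon\Big]\Big)=\tilde O\Big(\frac{SAH^3}{\epsilon^2}\Big).$$

Finally, a grid point needs only its parent's pair $(v,y)$ from each round. We may therefore traverse the tree depth first and run all rounds at a point before visiting its children. This stores $O(L^2)$ tables of size $O(SA)$. ■

An atlas contains an $\epsilon$-optimal policy for the unconstrained reward $r$. The known lower bound for that task (Azar et al. (2013); Sidford et al. (2018)) therefore makes Theorem 1 minimax optimal up to logarithms. The algorithm never stores a transition model.

## 4. Convex Averaging and Dual Value Iteration

In dimension $m$, a grid of mesh $h$ has $h^{-m}$ points, and each difference needs about $h^2/\epsilon^2$ samples. The preceding argument therefore cannot give $\epsilon^{-2}$ beyond $m=2$. To go further, we use cells adapted to the function being estimated. A convex function is within $\beta$ of affine on each of about $\beta^{-m/2}$ suitable cells. We will see that about $\beta^2/\epsilon^2$ well-chosen samples suffice on each cell. The product $\beta^{2-m/2}/\epsilon^2$ explains the threshold at four constraints.

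Let $\Delta$ be an $m$-dimensional simplex with centroid $o$. Its *core* is $o+\frac12(\Delta-o)$. Its *$k$-grid* consists of its points whose barycentric coordinates are multiples of $1/k$. Let $I_\Delta f$ be the affine function that agrees with $f$ at the vertices, and define the Jensen gap

$$J_\Delta(f)=I_\Delta f(o)-f(o).$$

This is linear in $f$. For convex $F$,

$$0\le I_\Delta F-F\le(m+1)J_\Delta(F)\quad\text{on }\Delta.\tag{7}$$

Indeed, $I_\Delta F-F$ is concave and nonnegative, and for every $w\in\Delta$ we have $o=(w+mw')/(m+1)$ for some $w'\in\Delta$.

The next lemma is a functional form of the covering by Macbeath regions in Arya et al. (2017). We give a direct proof. It uses two classical facts (Schneider (2014)). A symmetric convex body $E\subset\mathbb R^m$ satisfies $\mathcal E\subset E\subset\sqrt m\,\mathcal E$ for some centered ellipsoid $\mathcal E$, and hence its polar satisfies $\mathrm{vol}(E)\,\mathrm{vol}(E^\circ)\ge c_m>0$. Also, $\mathrm{vol}(K-K)\le4^m\mathrm{vol}(K)$ for every convex body $K$.

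**Lemma 2** *There is a constant $C_m$ such that, for each $\theta\in(0,1/25]$, some integer $k=k(m,\theta)$ has the following property. Let $G$ be convex on $\Delta$ with $J_\Delta(G)\le\beta$, where $\beta>0$. Then the core of $\Delta$ is covered by the cores of at most $C_m\theta^{-m/2}$ simplices $\Delta'$, each with vertices on the $k$-grid of $\Delta$ and with $J_{\Delta'}(G)\le\theta\beta/2$.*

**Proof** Constants in this proof depend only on $m$. By affine invariance, assume that $\Delta\subset\mathbb R^m$ is regular with centroid $0$ and inradius $1$, that $\beta=1$, and that $I_\Delta G=0$. By (7), the subgradients of $G$ on $\frac34\Delta$ have Euclidean norm at most $4(m+1)$.

Extend $G$ from $\frac34\Delta$ to $\mathbb R^m$ by the supremum of the corresponding supporting affine functions. Add $|w|^2$, and call the result $F$. With $\vartheta=\theta/4$, define

$$E(w)=\{y:F(w+y)+F(w-y)-2F(w)\le\vartheta\}.$$

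This is a symmetric convex body. It contains the ball of radius $c\vartheta$ and lies in the ball of radius $1/10$. Choose a subgradient $q_w$ of $F$ at $w$, and let $\phi_w(y)=F(w+y)-F(w)-\langle q_w,y\rangle$. Then $\phi_w\ge0$ everywhere and $\phi_w\le\vartheta$ on $E(w)$.

*Nearby bodies are comparable.* If $w'-w$ and $y$ both lie in $\frac12E(w)$, the second difference of $F$ at $w'$ with step $y$ is at most $2\vartheta$. It is convex in $y$ and vanishes at $0$, so $\frac14E(w)\subset E(w')$. If $w'-w\in\frac18E(w)$, we may then exchange the roles of $w$ and $w'$. Thus

$$\tfrac14E(w)\subset E(w')\subset4E(w)\qquad\text{whenever }w'\in w+\tfrac18E(w).\tag{8}$$

*A volume bound.* Consider the approximate subdifferential

$$K(w)=\{q:F(x)\ge F(w)+\langle q,x-w\rangle-\vartheta\ \ \forall x\}.$$

Its support function is $y\mapsto\inf_{t>0}(F(w+ty)-F(w)+\vartheta)/t$ (Hiriart-Urruty and Lemaréchal (1993), Chapter XI). For $y\in E(w)$ we have $(\phi_w(ty)+\vartheta)/t\ge\phi_w(y)$. This follows from $\phi_w(y)\le\vartheta$ when $t\le1$, and from convexity when $t\ge1$.

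Hence, at a boundary point $y$ of $E(w)$, the support function of $K(w)-K(w)$ is at least $\phi_w(y)+\phi_w(-y)=\vartheta$. So $K(w)-K(w)\supset\vartheta E(w)^\circ$, and

$$\mathrm{vol}\,K(w)\ge c\,\vartheta^m/\mathrm{vol}\,E(w).\tag{9}$$

The compact set $\Gamma=\{(w,q):w\in\Delta,\ q\in K(w)\}$ lies in a ball of constant radius. Suppose two of its points satisfy $w+q=w'+q'$. Adding their defining inequalities gives $|w-w'|^2\le2\vartheta$. The map $(w,q)\mapsto(w,w+q)$ preserves volume, so

$$\mathrm{vol}\,\Gamma\le C\vartheta^{m/2}.\tag{10}$$

*The covering.* Let $\kappa=1/(68m^{3/2})$. Consider pairwise disjoint sets $w_i+\kappa E(w_i)$ with centers in the core of $\Delta$. By (8) and (9), the part of $\Gamma$ above each set has volume at least $c'\vartheta^m$. By (10), there are $O(\vartheta^{-m/2})$ such sets. Take a maximal family.

For any $w$ in the core, $w+\kappa E(w)$ meets some $w_i+\kappa E(w_i)$. Applying (8) at a common point gives $E(w)\subset16E(w_i)$. Therefore $w\in w_i+17\kappa E(w_i)$.

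Inscribe an affine image of a regular simplex in the ellipsoid $\mathcal E$ of $E(w_i)$, and translate it by $w_i$. This gives a simplex $\Delta_i$ with centroid $w_i$ and

$$w_i+m^{-3/2}E(w_i)\subset\Delta_i\subset w_i+E(w_i)\subset\tfrac35\Delta .$$

The sets $w_i+\frac14(\Delta_i-w_i)$ thus cover the core of $\Delta$. Also $J_{\Delta_i}(G)\le J_{\Delta_i}(F)\le\vartheta$, because $J_{\Delta_i}(F)$ is an average of values of $\phi_{w_i}$ on $E(w_i)$.

Finally, each $\Delta_i$ contains a ball about $w_i$ of radius proportional to $\vartheta$. Move its vertices by at most $c''\vartheta$, with $c''$ small. The new simplex lies in $\frac34\Delta$, and its core still contains $w_i+\frac14(\Delta_i-w_i)$. The Jensen gap of $G$ on it is at most $2\vartheta=\theta/2$, by the Lipschitz bound. For $k$ a large multiple of $1/\theta$, the new vertices can be chosen on the $k$-grid. ■

Call $F:\mathbb R^{m+1}\to\mathbb R$ *admissible* if it is convex, positively homogeneous, and $|F(w)|\le\|w\|_1$. Each map $w\mapsto V_w(s)/H$ is admissible. Call $f$ *$e$-close* to $F$ if $|f(w)-F(w)|\le e\|w\|_1$ for all $w$. We allow weights of both signs because the unit sphere has no boundary, which keeps the domain from shrinking during value iteration.

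Suppose we can sample an index $i$ from a distribution $p$ and evaluate fixed functions $f_i$, each $e$-close to an admissible $F_i$. The $f_i$ need not be convex. We want a table for $G=\sum_ip_iF_i$. The error $e$ must pass through with coefficient one, since the operation will be repeated about $H$ times.

Fix $\alpha\in(0,1/2]$. Choose a constant $\theta\le1/25$ with $C_m\le\theta^{-\alpha}$, and take $k$ from Lemma 2. The *candidates* of a simplex are the nondegenerate simplices with vertices on its $k$-grid. Their number is a constant. Given $0<\tau\le\eta\le1/4$, set $\beta_\ell=6\theta^\ell$, and now let $L$ be the largest $\ell$ with $\beta_\ell\ge16\eta$. For a large constant $C_2=C_2(m,\alpha)$, set

$$n_\ell=\Big\lceil C_2(L+1)^2\,\frac{\beta_\ell^2}{\tau^2}\,\ln\frac1{\tau\delta}\Big\rceil,\qquad M=\lceil C_2\eta/\tau\rceil .$$

---

**Algorithm 2** Convex Averaging

Build one tree for each facet of the unit $\ell_1$ sphere. Each node is a simplex $\Delta$ carrying an estimator $\hat G_\Delta=(\text{affine function})+\sum_i\mu_if_i$, with $\mu_i\ge0$.

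**Root.** Take the simplex whose core is the facet. Its estimator is the average of $f_i$ over $n_0$ samples from $p$.

**Node $\Delta$ of depth $\ell<L$.**

1. Accept each candidate $\Delta'$ with $J_{\Delta'}(\hat G_\Delta)\le\frac34\beta_{\ell+1}$.
2. As children, take a smallest family of accepted candidates whose cores cover the core of $\Delta$. Abort if there is no such family of size at most $\theta^{-m/2-\alpha}$.
3. For each child $\Delta'$, put $\omega_i=J_{\Delta'}(f_i)+3\eta$ and $Z=\sum_i\mu_i\omega_i$, using only indices with $\mu_i>0$. Draw $n=n_{\ell+1}$ independent indices $i_1,\dots,i_n$ with probabilities $\mu_i\omega_i/Z$, and set
$$\hat G_{\Delta'}=I_{\Delta'}\hat G_\Delta+\frac Zn\sum_{t=1}^n\frac{f_{i_t}-I_{\Delta'}f_{i_t}}{\omega_{i_t}}.\tag{11}$$

**Leaf $\Delta$ of depth $L$.** Store the values of $\hat G_\Delta$ on the $M$-grid of $\Delta$.

**Query at $\|w\|_1=1$.** Descend through nodes whose cores contain $w$. At the leaf $\Delta$, choose an $M$-grid point $w'$ whose barycentric coordinates are within $1/M$ of those of $w$. Return
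$$\hat G(w)=\hat G_\Delta(w')+I_\Delta\hat G_\Delta(w)-I_\Delta\hat G_\Delta(w').$$
Extend $\hat G$ to other $w$ by homogeneity.

---

Step 2 depends only on which of the constantly many candidates were accepted, so it takes constant time.

**Proposition 1** *Suppose $e\le\eta/3$. With probability at least $1-\delta$, Algorithm 2 returns a table $\hat G$ that is $(e+2\tau)$-close to $G$. It uses $\tilde O(\tau^{-2})$ samples from $p$, and*

$$\tilde O\big(\tau^{-2}+(\eta/\tau)^{m+2}\,\eta^{-m/2-\alpha}\big)\tag{12}$$

*evaluations of the $f_i$ and other operations. A query takes time $O(\log(1/\eta))$ and does not evaluate any $f_i$.*

**Proof** Points of a root simplex have $\|w\|_1\le3$. At these points $|F_i|\le3$ and $|f_i-F_i|\le\eta$. In particular, $J_{\Delta'}(f_i)$ is within $2\eta$ of $J_{\Delta'}(F_i)\ge0$. With (7), this gives

$$\omega_i\ge\eta,\qquad |f_i-I_{\Delta'}f_i|\le(m+1)\big(J_{\Delta'}(f_i)+2\eta\big)+2\eta\le(m+1)\,\omega_i\quad\text{on }\Delta'.\tag{13}$$

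Consider all simplices obtainable from a root by at most $L$ successive choices of candidates. Let $X$ consist of their centroids and their $M$-grids, which include their vertices. The set $X$ is deterministic. Its size, and the number of such sequences of choices, are both $\tau^{-O(1)}$.

Put $\bar f=\sum_ip_if_i$. We claim that, with probability at least $1-\delta$, the algorithm does not abort and each node $\Delta$ of depth $\ell$ satisfies

$$J_\Delta(G)\le\beta_\ell,\qquad \sum_i\mu_i\le1+\frac\ell{L+1},\qquad |\hat G_\Delta-\bar f|\le\frac{(\ell+1)\tau}{L+1}\ \text{ on }X\cap\Delta.\tag{14}$$

At a root, the first two statements are immediate. The third follows from Hoeffding's inequality and a union bound over $X$.

Assume (14) at a node of depth $\ell<L$. Then $|\hat G_\Delta-G|\le2\eta$ on $X\cap\Delta$, so each candidate's Jensen gap is estimated within $4\eta\le\beta_{\ell+1}/4$. Every accepted candidate thus has $J_{\Delta'}(G)\le\beta_{\ell+1}$. Conversely, every candidate with $J_{\Delta'}(G)\le\beta_{\ell+1}/2$ is accepted. By Lemma 2, step 2 does not abort.

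For a child $\Delta'$, linearity of the Jensen gap gives

$$Z=J_{\Delta'}(\hat G_\Delta)+3\eta\sum_i\mu_i\le\tfrac34\beta_{\ell+1}+6\eta\le2\beta_{\ell+1}.$$

Condition on all earlier draws. At each fixed $w\in\Delta'$, the estimator (11) has mean $\hat G_\Delta(w)$. By (13), its random part is an average of $n_{\ell+1}$ independent terms bounded by $2(m+1)\beta_{\ell+1}$. Similarly, the new total weight is an average of the terms $Z/\omega_{i_t}\le2\beta_{\ell+1}/\eta$, whose mean is the old total weight.

By Hoeffding's inequality, these two averages deviate from their means by at most $\tau/(L+1)$ and $\tau/((L+1)\eta)\le1/(L+1)$, respectively. For large $C_2$, the exceptional probabilities sum to at most $\delta$ over all nodes and all points of $X$. This proves (14).

Now take any query $w$ with $\|w\|_1=1$, and let $\Delta$ be its leaf. Write $\psi=I_\Delta G-G$ and $d=\hat G_\Delta-G$. Then

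$$\hat G(w)-G(w)=d(w')+[\psi(w)-\psi(w')]+[I_\Delta d(w)-I_\Delta d(w')].$$

We bound the three terms in turn.

- Since $\|w'\|_1\le1+3(m+1)/M$, (14) gives $|d(w')|\le\tau+e+O(\eta/M)$.
- The function $\psi$ is concave with values in $[0,(m+1)\beta_L]$, and $\beta_L<16\eta/\theta$. Both $w$ and $w'$ lie in the $\frac34$-homothet of $\Delta$ about its centroid, where $\psi$ is $O(\beta_L)$-Lipschitz in barycentric coordinates. The second term is therefore $O(\eta/M)$.
- Since $|d|\le2\eta$ at the vertices, the third term is $O(\eta/M)$.

For large $C_2$ the total is at most $e+2\tau$.

Each tree has at most $\theta^{-\ell(m/2+\alpha)}$ nodes of depth $\ell$. An internal node costs $\tilde O(n_\ell)$, so depth $\ell$ costs $\tilde O(\theta^{\ell(2-m/2-\alpha)}\tau^{-2})$. This is monotone in $\ell$, and it is bounded by (12) at both $\ell=0$ and $\ell=L$. There are $O(\eta^{-m/2-\alpha})$ leaves, each costing $O(M^mn_L)=\tilde O((\eta/\tau)^{m+2})$. Only the roots sample from $p$, and a query visits $L+1$ nodes. ■

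The proof rests on the linearity of the Jensen gap and its nonnegativity on convex functions. Where an average of convex functions is nearly affine, its terms are nearly affine on average, however their kinks are placed. We now use this operation as a Bellman backup for all multipliers simultaneously.

---

**Algorithm 3** Dual Value Iteration

**Initialize:** $\eta=\epsilon/(4H^2)$, $\tau=\eta/(12H)$, $T=\lceil H\ln(1/\eta)\rceil$, and $f^0_s\equiv0$ for all $s$.

**For** $t=0,\dots,T$:

1. For each $(s,a)$, apply Algorithm 2 to the functions $f^t_{s'}$ and the distribution $p(s,a,\cdot)$. Call the result $\hat G^t_{sa}$, and define $q^t_{sa}(w)=\langle w,g(s,a)\rangle/H+\gamma\hat G^t_{sa}(w)$.
2. For each $s$, apply Algorithm 2 to the single function $\max_aq^t_{sa}$. Call the result $f^{t+1}_s$.

**Output:** $\hat V_w(s)=Hf^{T+1}_s(w)$ and $\pi_w(s)\in\arg\max_aq^T_{sa}(w)$, with a fixed rule for ties.

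---

**Theorem 2** *Fix $m\ge1$ and $\alpha\in(0,1/2]$. With probability at least $1-\delta$, Algorithm 3 returns an $\epsilon$-atlas. It uses $\tilde O(SAH^7/\epsilon^2)$ simulator calls and time*

$$\tilde O\Big(SA\Big[\frac{H^7}{\epsilon^2}+\frac{H^{2m+4}}{\epsilon^{m/2+\alpha}}\Big]\Big).$$

**Proof** Run each call of Algorithm 2 with fresh randomness and failure probability $\delta/(2SA(T+1))$. Its input functions are fixed before it starts, so Proposition 1 applies conditionally on the past.

Define the exact iterates by $F^0_s=0$ and

$$F^{t+1}_s(w)=\max_a\Big[\langle w,g(s,a)\rangle/H+\gamma\sum_{s'}p(s,a,s')F^t_{s'}(w)\Big].$$

They are admissible, and $F^t_s$ is $\gamma^t$-close to $w\mapsto V_w(s)/H$.

Put $e=4\tau H=\eta/3$, and suppose every $f^t_s$ is $e$-close to $F^t_s$. After step 1, $\max_aq^t_{sa}$ is $\gamma(e+2\tau)$-close to $F^{t+1}_s$. Since $\gamma(e+2\tau)\le e-2\tau$, step 2 makes $f^{t+1}_s$ $e$-close to $F^{t+1}_s$. By induction this holds for all $t$.

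For $w\in W$, it follows that $Hq^T_{sa}(w)$ and $\hat V_w(s)$ are within $H(e+\gamma^T)\le2H\eta$ of $Q_w(s,a)$ and $V_w(s)$, respectively. Hence $Q_w(s,\pi_w(s))\ge V_w(s)-4H\eta$ at every state. Summing along a trajectory shows that $\pi_w$ loses at most $4H^2\eta=\epsilon$. This proves (2).

Each iteration makes $SA$ calls in which an evaluation costs $\tilde O(1)$, and $S$ calls in which it costs $\tilde O(A)$. The total time is therefore $\tilde O(SAH)$ times (12). Substituting $\tau=\epsilon/(48H^3)$ and $\eta/\tau=12H$ gives the stated bounds. ■

For fixed $\gamma$, Theorem 2 gives time $\tilde O(SA/\epsilon^2)$ with up to three constraints. With four, it loses only an arbitrarily small power of $\epsilon$.

## 5. Discussion and Implementation

An atlas is built without reference to $\rho$ or $B$. Two questions remain:

1. Given $\rho$ and $B$, how do we obtain a policy for (1)?
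2. How do we list the attainable reward–cost combinations?

**Feasibility Mixing.** We keep the two-stage design of Chen et al. (2020) and replace their scalar search by a standard cutting-plane method. Our mixture draws one deterministic policy at time zero and follows it, as in Feinberg and Rothblum (2012). Its performance is therefore linear in the mixing weights.

**Theorem 3** *Fix $m$. Suppose we are given an $\epsilon$-atlas, the simulator, samples from $\rho$, and a budget $B$ for which (1) is feasible. In time $\tilde O(AH^3/\epsilon^2)$, independent of $S$, we can find a mixture $\hat\pi$ of at most $m+1$ atlas policies such that, with probability at least $1-\delta$,*

$$\mathcal R(\hat\pi,\rho)\ge\mathrm{OPT}(\rho,B)-5\epsilon,\qquad \mathcal C_j(\hat\pi,\rho)\le B_j+4\epsilon\quad\forall j .$$

**Proof** By Hoeffding's inequality, $\tilde O(H^2/\epsilon^2)$ fresh rollouts of length $\lceil H\ln(2H/\epsilon)\rceil$ estimate $z^{\pi_w}(\rho)$ within $\epsilon$ in every coordinate. We make polylogarithmically many such estimates and condition on all being accurate.

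For $t\in[0,H]$, put $y=(t,-B)$ and run the following test. Start from $K_0=W$. For $i=1,\dots,n$, let $w_i$ be the centroid of $K_{i-1}$, let $\hat z_i$ estimate $z^{\pi_{w_i}}(\rho)$, and set

$$K_i=\{w\in K_{i-1}:\langle w-w_i,\hat z_i-y\rangle\le0\}.$$

The test succeeds if some convex combination of the $\hat z_i$ is at least $y-3\epsilon\mathbf 1$ coordinatewise. In that case, maximize its first coordinate subject to the other $m$ inequalities. A basic optimal solution has at most $m+1$ positive weights, and its true performance is at least $y-4\epsilon\mathbf 1$.

We claim that the test succeeds when $t\le\mathrm{OPT}(\rho,B)$ and $n$ is a large multiple of $m\ln(4H/\epsilon)$. By (2), $\langle w_i,\hat z_i-y\rangle\ge-2\epsilon$ for every $i$. If the test fails, the minimax theorem gives $w^*\in W$ with $\langle w^*,\hat z_i-y\rangle<-3\epsilon$ for every $i$. Every cut is then proper. Since $\|\hat z_i-y\|_\infty\le2H$, the set $K_n$ contains $(1-\kappa)w^*+\kappa W$ with $\kappa=\epsilon/(4H)$. But a proper cut through the centroid removes at least a third of the volume (Grünbaum (1960)), a contradiction.

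Now bisect on $t\in[0,H]$ until the interval has length at most $\epsilon$. Keep a successful value as the lower endpoint, starting from $t=0$. The upper endpoint is always at least $\mathrm{OPT}(\rho,B)$, so the last successful mixture has the stated guarantees. In fixed dimension, the centroids and linear programs take polylogarithmic time. ■

Exact feasibility follows under a Slater condition. Suppose some policy has all costs at most $B_j-\zeta$, with $\zeta\ge4\epsilon$. Mixing it into an optimal policy with weight $4\epsilon/\zeta$ shows that tightening the budgets by $4\epsilon$ loses at most $4\epsilon H/\zeta$. Theorem 3, applied to the tightened budgets, then returns a feasible policy that loses at most $9\epsilon H/\zeta$.

For $m=1$ and a target loss $\epsilon'\le1$, one atlas built in time $\tilde O(SAH^5/(\zeta\epsilon')^2)$ thus serves every pair $(\rho,B)$ with margin $\zeta$. This is the order of the sample complexity that Vaswani et al. (2022) establish for a single such pair.

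**Explicit Frontiers.** An *$\epsilon$-frontier* of state $s$ is a finite set $\mathcal F_s\subset\mathbb R^{m+1}$ such that

$$\Big|\max_{z\in\mathcal F_s}\langle w,z\rangle-V_w(s)\Big|\le\epsilon\qquad\forall w\in W.$$

By the minimax theorem, this means that every attainable vector is dominated, up to $\epsilon$, by a point of the convex hull of $\mathcal F_s$, and conversely. We extract such a set by a functional version of the construction of Dudley (1974) and Bronshteyn and Ivanov (1975).

**Proposition 2** *Within the time bounds of Theorems 1 and 2, one can also list an $\epsilon$-frontier of size $O((H/\epsilon)^{m/2})$ for every state, with probability at least $1-\delta$.*

**Proof** We first note that a Lipschitz convex function on an interval can be minimized from values with error $\nu$. Compare the values at the two trisection points, and discard the outer third next to the larger one. By convexity, this raises the minimum over the remaining interval by at most $2\nu$. After $O(\log(1/\nu))$ steps, we have an approximate minimizer and its value, with error $O(\nu\log(1/\nu))$. Nesting this search over the coordinates handles a box or a simplex of fixed dimension. The cost and the error amplification are both polylogarithmic.

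Fix $s$, and parametrize $W$ by its last $m$ coordinates $x$. The function $\varphi(x)=V_w(s)/H$ is convex and has a subgradient in $[-2,2]^m$ at every point of this simplex. Let $\varphi^*(y)=\max_x[\langle x,y\rangle-\varphi(x)]$, which is convex and $1$-Lipschitz. Put $\nu=\epsilon/((m+2)H)$.

For each $u$ on a grid of mesh $\sqrt\nu$ in $[-2,3]^m$, find $y_u$ minimizing $\varphi^*(y)+\frac12|y-u|^2$ within $\nu$. The minimizer lies in $u+[-1,1]^m$. Also estimate $\varphi^*(y_u)$ within $\nu$. By the first paragraph, both tasks take polylogarithmic time, given an atlas whose accuracy is smaller than $\epsilon$ by a polylogarithmic factor.

Each affine function $\langle x,y_u\rangle-\varphi^*(y_u)$ lies below $\varphi$. Given $x$, take a subgradient $y\in[-2,2]^m$ at $x$ and a grid point $u$ with $|x+y-u|^2\le m\nu$. Then

$$\begin{aligned}\varphi(x)-\langle x,y_u\rangle+\varphi^*(y_u)&=\varphi^*(y_u)-\varphi^*(y)-\langle x,y_u-y\rangle\\&\le\nu+\tfrac12|x+y-u|^2-\tfrac12|x+y_u-u|^2\le(1+m/2)\nu .\end{aligned}$$

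The maximum of the estimated affine functions is therefore within $\epsilon/H$ of $\varphi$. After multiplication by $H$, each has the form $\langle w,z\rangle$ on $W$, and these vectors $z$ form $\mathcal F_s$. The additional time is $\tilde O(S(H/\epsilon)^{m/2})$. ■

## 6. Lower Bounds

**Theorem 4** *Fix $m\ge1$, $A\ge2$ and $\gamma\in(0,1)$. There are constants $c,C>0$ such that the following holds for $\epsilon\le c$ and $S\ge C\epsilon^{-2}\ln(1/\epsilon)$. Any algorithm that, on every CMDP, writes a separate explicit $\epsilon$-frontier for each state with probability at least $2/3$ has worst-case expected time at least $c\,S\,\epsilon^{-\max\{2,m/2\}}$.*

**Proof** First take two absorbing states with rewards $0$ and $1$. Every other state $s$ has reward $0$ and, under every action, moves to the rewarding state with probability $p_s$ and to the other absorbing state otherwise. Its value for the reward $r$ is $\gamma Hp_s$.

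An $\epsilon$-frontier distinguishes $p_s=1/2$ from $p_s=1/2+3\epsilon/(\gamma H)$. Compare the model in which all $p_s=1/2$ with the one in which only $p_s$ is changed. A sample from $s$ contributes relative entropy $O(\epsilon^2)$, and other samples contribute none. In the first model, the algorithm must therefore take $\Omega(\epsilon^{-2})$ samples from each such $s$ in expectation. This gives $\Omega(S\epsilon^{-2})$.

For the other bound, let $g_0=(\frac12,-\frac12,\dots,-\frac12)$, and choose Euclidean unit vectors $\xi_1,\dots,\xi_n$. Decision state $i$ offers the reward vectors $g_0$ and $g_0+\xi_i/2$. It then moves to an absorbing state with vector $g_0$. Each remaining state has vector $g_0$ and moves to a uniformly random decision state, so its value is

$$V_w(s)=H\langle w,g_0\rangle+\frac\gamma{2n}\sum_i\langle w,\xi_i\rangle_+ .$$

Take $n=O(\epsilon^{-2}\ln(1/\epsilon))$ independent uniform unit vectors. By Hoeffding's inequality on a net of $W$, some realization makes this value uniformly within $\epsilon$ of

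$$\Phi(w)=H\langle w,g_0\rangle+\kappa|w|,$$

where $\kappa>0$ depends only on $m$ and $\gamma$. For $C$ large, at least $S/2$ states have this value.

Along $W$, the Hessian of $|w|$ is at least $1/(m+1)$ times the identity, so $\Phi$ is strongly convex there. Each $z\in\mathcal F_s$ satisfies $\langle w,z\rangle\le\Phi(w)+2\epsilon$ on $W$. If $\langle w,z\rangle\ge\Phi(w)-2\epsilon$ at two points, comparison at their midpoint shows that they are within $O(\sqrt\epsilon)$ of each other. Every $w\in W$ satisfies this lower inequality for some $z\in\mathcal F_s$. Comparing $m$-dimensional volumes gives $|\mathcal F_s|=\Omega(\epsilon^{-m/2})$, so writing the lists takes time $\Omega(S\epsilon^{-m/2})$. ■

Theorem 4 and Proposition 2 identify the optimal exponent as $\max\{2,m/2\}$. For $m>4$, the lower bound comes from the length of the output. It does not exclude a faster construction of an implicit atlas.

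## 7. Conclusion

With a simulator and one constraint, the full Lagrangian stage of policy splitting costs no more, up to logarithms, than one unconstrained problem. At a fixed discount factor, the exponent of the accuracy remains two through four constraints. It rises at the fifth for explicit frontiers.

For $m\ge2$, we have not matched the optimal dependence on the horizon, and the constants depending on $m$ and $\alpha$ are large. It remains open whether time $\tilde O(SAH^3/\epsilon^2)$ is attainable for all $m\le4$.
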